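# The Cost of Replacing Ordered Permissions by Reparation Chains in Defeasible Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the two chain operators of the defeasible deontic logic of Governatori, Olivieri, Rotolo and Scannapieco: $\otimes$, for reparative obligations, and $\odot$, for ordered permissions. Call a rule *special* if it involves $\odot$, a priority, a repeated head literal, or a head atom cited in a modal antecedent. A rule base of size $S$ with $k$ special rules can be simulated, using new atoms, by one of size $O(S^{2k+5})$ with none. We prove that size $S^{\Omega(k)}$ is necessary for $2\le k\le S^{\varepsilon}$, where $\varepsilon>0$ is a constant, even when the only special rules are $k$ permission chains. The bound needs no complexity assumption, but requires the simulation to remain correct when other norms leave some inputs undecided. When inputs are only facts and all conclusions must be simulated, we prove a lower bound of $\Omega(S^{2-1/k})$ for each fixed $k\ge2$.

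## 1. Introduction

Norms often come with a second-best option. A supplier must deliver on time and, failing that, must pay a penalty. A debtor may postpone a payment and, where postponement is ruled out, may pay by instalments. The first provision ranks duties and the second ranks liberties, but their form is much the same.

Governatori, Olivieri, Rotolo and Scannapieco [9] build this resemblance into Defeasible Logic. They take the operator $\otimes$ for reparations [10], add an operator $\odot$ for ordered permissions, and give a linear-time procedure for the combined logic. One may then hope for a more economical result, in which $\odot$ is a convenient abbreviation for $\otimes$-chains and single permissions.

Earlier work gives some support to this hope:

- priorities and defeaters can be removed from standard Defeasible Logic by introducing new atoms [1];
- several variants of Defeasible Logic simulate one another [12];
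- $\odot$ itself can be removed if rules may freely cite each other's conclusions, since $\Rightarrow_P a\odot b$ can be written as $\Rightarrow_P a$ and $\neg Pa\Rightarrow_P b$.

The last translation passes the work of $\odot$ to modal antecedents. To see what $\otimes$ can do, we count the *special* rules, which use $\odot$, priorities, repeated head literals or cited conclusions, and ask what it costs to do without them. Our results are as follows.

**Permissions and reparations.** Removing $k$ special rules from a rule base of size $S$ costs $S^{\Theta(k)}$ in the worst case, for $k$ up to a fixed power of $S$. The worst case already occurs with $k$ permission chains and no other special rule. The replacement may use new atoms and loops. It must be correct whatever norms govern its inputs, including norms that leave them undecided.

**Permissions and other devices.** Under the same requirement, a replacement of these rule bases that has $k'$ special rules of any kind needs size $S^{\Omega(k/(k'+1))}$. A polynomial translation must therefore keep $\Omega(k)$ special rules.

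**Permissions and facts.** Suppose that inputs are only facts, and that all conclusions must be reproduced without special rules. Then two permission chains can force size $\Omega(S^{3/2})$, and logarithmically many can force $\Omega(S^2/\log^2S)$.

Section 2 explains the difference between the operators informally, and Section 3 fixes the definitions. Section 4 presents the transformations we need, whose proofs are in the Appendix. Section 5 proves the bounds. Section 6 discusses their scope, and Section 7 reviews related work.

## 2. Two kinds of chain

A chain is read from left to right. An $\otimes$-chain advances when its current obligation is *derived* and unfulfilled. An $\odot$-chain advances when its current permission is *refuted*. In the following examples there are no priorities, and no obligation is recorded as fulfilled.

**Example 1.** Consider
$$\mathit{Sale}\Rightarrow_O \mathit{Disclose}\otimes \mathit{Refund},\qquad \mathit{Secret}\Rightarrow_O \neg \mathit{Disclose}\otimes \mathit{Report}.$$
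Let $x$ and $y$ say whether the two chains reach the conflict over disclosure. They advance beyond it under the conditions $x\wedge\neg y$ and $y\wedge\neg x$. If $y$ is fixed, only one of these depends on $x$. So the conflict transmits $x$ without copying it.

**Example 2.** Now consider
$$\mathit{Invoice}\Rightarrow_P \mathit{Defer}\odot \mathit{Instalments},\qquad \Rightarrow_O \neg \mathit{Defer}\otimes \mathit{Surcharge}.$$
Given an invoice, the two rules block each other on deferral, so the first advances and the second stops. Without an invoice, only the second advances. One occurrence of *Invoice* now controls two continuations.

A permission chain can therefore announce how far it has advanced to any number of other rules. It acts as a counter that can be read repeatedly. We show that, without special rules, there is in general no substantially better way to imitate $k$ such counters than to list all their joint values.

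## 3. Defeasible Deontic Logic: codes and simulations

We use the language and proof conditions of [9, Section 3]. A *position* is an occurrence of a literal in the head of a rule, and it *holds* that literal. It is an obligation position, a permission position, or the head of a defeater. As in [9], the *size* of a theory is its number of rules plus its number of literal occurrences.

**Definition 1.** A *code* $D$ is a theory without facts, together with a set of *input atoms* that occur in no head. A *context* for $D$ is a theory $C$ whose rules and modal facts mention only input atoms, and whose other facts are literals over the atoms of $D$. We write $D+C$ for their union and $F$ for the facts of $C$.

**Definition 2.** A code $D'$ with the same inputs *simulates* $D$ if, for each tagged literal $\tau$ over the atoms of $D$, there is a tagged literal $\tau'$ such that
$$D+C\vdash\tau\quad\text{iff}\quad D'+C\vdash\tau'$$
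for every context $C$ for $D$.

Thus a simulation may introduce atoms and rename conclusions.

**Definition 3.** A rule of a code is *special* if at least one of the following holds:

1. its head contains $\odot$;
2. it occurs in the superiority relation;
3. some literal in its head is held by two positions of the code;
4. some atom in its head occurs in a modal literal in an antecedent of the code.

Other rules, and their positions, are *ordinary*. A code is *ordinary* if all its rules are. A *$k$-chain code* is a code in which no rule satisfies 2–4 and at most $k$ rules satisfy 1, each of the form $\Rightarrow_P c_1\odot\dots\odot c_n$.

Ordinary codes may contain long $\otimes$-chains, single permissions, defeaters and cycles of conflicts. Their antecedents may mention the inputs, with or without modalities, any number of times.

It is convenient to write the proof conditions as equations. A *signal* is a pair of bits $x=(x^+,x^-)$. Put
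$$\neg x=(x^-,x^+),\qquad x\wedge y=(x^+\wedge y^+,\;x^-\vee y^-),\qquad x\vee y=\neg(\neg x\wedge\neg y),$$
and let $\top=(1,0)$ and $\bot=(0,1)$. In $D+C$ we assign signals as follows:

- $[\Box l]$ records whether $+\partial_\Box l$ and $-\partial_\Box l$ are derivable, and $[\neg\Box l]=\neg[\Box l]$;
- $[l]=(l\in F,\ l\notin F)$ for a non-modal literal $l$;
- $[o]$ records whether the rule of position $o$ is applicable at $o$, and whether it is discarded at $o$.

Conclusions about input atoms depend on $C$ alone. For the rest, Definitions 5–11 of [9] give the equations below. Following the explanation of Definition 7 there, only earlier elements of a head can discard a position.

**(E1)** The signal of the first position of a rule is $\bigwedge_a[a]$, where $a$ ranges over its antecedent.

**(E2)** Let $o$ hold $c$, and let $o'$ be the next position. If $o$ is an obligation position, then
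$$[o']=[o]\wedge[Oc]\wedge v_c,\qquad v_c=(c\notin F\text{ or }{\sim}c\in F,\ \ c\in F).$$
If $o$ is a permission position, then $[o']=[o]\wedge\neg[Pc]$.

**(E3)** Let $c$ be a literal over a non-input atom of a code of size $S$. Each component of $[\Box c]$ is a negation-free formula, of size $O(S^2)$, in the components of the signals of the positions holding $c$ or ${\sim}c$. If no position of mode $\Box$ holds $c$, then $[\Box c]=\bot$. If $c$ is held only by a position $o$ of mode $\Box$, whose rule is superior to no rule, then
$$[\Box c]=[o]\wedge\bigwedge_p\neg[p].$$
Here $p$ ranges over the *attackers* of $o$: all positions holding ${\sim}c$ if $\Box=O$, and the obligation positions holding ${\sim}c$ if $\Box=P$.

These equations are monotone in the individual bits, and the derivable conclusions are given by their least solution. The signal $(0,0)$ means that a question is undecided. For instance, the rule $Ox\Rightarrow_O x$ on its own gives $[Ox]=(0,0)$.

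## 4. Transformations of codes

### 4.1. Notation

We translate codes into the following kind of circuit.

**Definition 4.** A *network* consists of finitely many Boolean wires and gates. A gate has two distinct input wires $u,v$ and two output wires, carrying $u\wedge v$ and $u\vee v$. Each wire is an input of at most one gate and an output of at most one gate. Cycles are allowed.

A wire that is not an output is a *source*, and is labelled with a Boolean function of the context. A wire that is not an input is a *sink*. In each context the wires take the least values satisfying the gate equations.

A source is *basic* if its label is a constant, a test $l\in F$ or $l\notin F$, or a test $C\vdash\tau$ with $\tau$ over an input atom.

A negation-free formula is a network in which one output of each gate is unused. Our examples will be specified as programs built from formulas.

**Definition 5.** A *program with $k$ counters* consists of lists of formulas $\theta_{j,1},\dots,\theta_{j,n_j}$, for $1\le j\le k$, and some output formulas. Formulas are built with $\wedge,\vee,\neg$ from *input leaves* $x$ or $Ox$, for input atoms $x$, and *tests* $m_i\ge e$, for $1\le e\le n_i$. List $j$ uses only tests with $i<j$.

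In a context, an input leaf $a$ is true if $[a]^+=1$. The counter $m_j$ is the length of the longest initial segment of list $j$ whose formulas are all true. The size of the program is the total size of its formulas.

### 4.2. Properties of the transformations

The four lemmas of this subsection are proved in the Appendix. The first says that any one wire can be made available for further use, even if it lies on a cycle.

**Lemma 6.** *A function computed by a wire of a network is computed by a sink of a network with the same number of gates and the same sources, apart from at most one new source labelled $0$.*

The next lemma develops Example 1. Once we know how far each special rule has advanced, the remaining rules form a network.

**Lemma 7.** *Let $D$ be a code of size $S$ with $k$ special rules.*

1. *The derivability of any one tagged literal in $D+C$ is computed by a network with basic sources and $O(S^{2k+4})$ wires.*
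2. *If $k=0$, there is a single network with basic sources and $O(S)$ wires in which every tagged literal over a non-input atom is constant or computed by a wire. Each occurrence of an element $a$ in an antecedent supplies two sources, $[a]^+$ and $[a]^-$. All other sources are constants or tests of facts about head atoms.*

Conversely, conflicts between $\otimes$-chains implement every network.

**Lemma 8.** *Let a sink of a network with $N$ wires and basic sources compute $f$. Then there is an ordinary code of size $O(N)$, with fresh head atoms, in which a designated tagged literal is derivable exactly when $f$ holds. This holds in all contexts that do not mention the fresh atoms.*

The last lemma develops Example 2, using one permission chain for each counter.

**Lemma 9.** *For every program with $k$ counters there is a $k$-chain code of linear size with a designated tagged literal for each output formula. Consider a context that mentions only input atoms, and suppose that either*

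1. *the program has no negation and no input leaf has signal $(1,1)$, or*
2. *all input leaves are non-modal.*

*Then each designated literal is derivable exactly when its output formula is true.*

## 5. Computational results

### 5.1. Removing special rules

**Theorem 10.** *Every code of size $S$ with $k$ special rules is simulated by an ordinary code of size $O(S^{2k+5})$.*

*Proof.* Tagged literals over input atoms represent themselves. For each of the $O(S)$ others, apply Lemmas 7(1), 6 and 8. Take the union of the resulting codes, with disjoint sets of head atoms. ∎

Our main result is that the exponent must be linear in $k$, already for permission chains.

**Theorem 11.** *There is a constant $\kappa$ such that, for all $k\ge2$ and $S\ge k^\kappa$, some $k$-chain code $D$ of size at most $S$ has the following properties.*

1. *Every ordinary code simulating $D$ has size at least $S^{k/7}$.*
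2. *Every code with $k'$ special rules simulating $D$ has size at least $S^{k/(14(k'+2))}$.*

Taking $k=\lfloor S^{1/\kappa}\rfloor$ in Part 1 gives a lower bound of $2^{S^{\Omega(1)}}$.

### 5.2. Proof of the lower bound

We use Razborov's rank measure [15], which was applied to acyclic networks in [16]. It also applies in the presence of cycles.

Let $M$ be a matrix over $\mathbb F_2$ whose rows are labelled by assignments satisfying a Boolean function $f$, and whose columns are labelled by assignments falsifying $f$. For a Boolean function $g$, let $\mu(g)$ be the rank of the submatrix formed by the rows where $g=1$ and the columns where $g=0$. Thus $\mu(f)=\operatorname{rank}M$, and constants have measure $0$.

**Lemma 12.** *If a wire of a network computes $f$, then $\operatorname{rank}M$ is at most the sum of $\mu$ over the sources.*

*Proof.* Associate with each row its row vector, and with each column the corresponding unit vector. Let $T_g$ be the set of rows and columns on which $g=1$. Then $\mu(g)$ is the rank of the vectors associated with $T_g$, minus the number of columns in $T_g$. Since rank is submodular,
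$$\mu(g\wedge h)+\mu(g\vee h)\le\mu(g)+\mu(h).$$
By Lemma 6 we may assume that a sink computes $f$. Sum the inequality over all gates, and cancel the wires occurring on both sides. The total measure of the sinks is then at most that of the sources. ∎

Our matrix will be assembled from words $s=(s_1,\dots,s_k)$ with $s_j\in\{*,0,1,\dots,j-1\}$. Informally, $*$ says that counter $j$ has reached a target value. A symbol $i\ge1$ says that it is waiting for counter $i$, and $0$ says that it is waiting for an input. The next lemma is a version of the designs for the house-sitting principle [2, 4]. We prove the form we need.

**Lemma 13.** *There is a set $L_k$ of such words, of odd cardinality, with the following properties.*

1. *In each word, $s_k\ne *$, and $s_j=i\ge1$ implies $s_i\ne *$.*
2. *Let $j\ne h$. If we select the words with $s_j=0$ and delete their $h$-th symbols, each resulting word occurs an even number of times.*

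*Proof.* Put $L_1=\{(0)\}$. Obtain $L_{\ell+1}$ by replacing each $(w,i)\in L_\ell$, where $i$ is the last symbol, by
$$(w,i,\ell),\qquad(w,*,i),\qquad(w,i,i).$$
All these words are distinct, so $|L_k|=3^{k-1}$. Property 1 is preserved, since the only new $*$ is in place $\ell$ of a word that does not contain the symbol $\ell$.

For Property 2, count words modulo $2$ and use induction.

- If $j,h<\ell$, selection and deletion commute with the replacement.
- Let $j<\ell$ and $h\in\{\ell,\ell+1\}$. After deletion, the three successors of $(w,i)$ sum to $(w,\ell)$ if $h=\ell$, and to $(w,*)$ if $h=\ell+1$. Neither depends on $i$, so the hypothesis for the pair $(j,\ell)$ applies.
- Let $j\in\{\ell,\ell+1\}$. Selected words arise only from words $(w,0)\in L_\ell$. They are $(w,0,\ell)$ and $(w,0,0)$ if $j=\ell$, and $(w,*,0)$ and $(w,0,0)$ if $j=\ell+1$. If $h$ is the other member of $\{\ell,\ell+1\}$, the two words cancel after deletion. If $h<\ell$, the hypothesis for the pair $(\ell,h)$ applies. ∎

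We now construct the hard program.

**Proposition 14.** *Let $k\ge2$, and let $q=2^t$ be the least power of two with $q\ge k$. Let $n=\rho^t\ge2q^2$, where $\rho$ is a positive integer. There is a negation-free program with $k$ counters, of size $O(k^2n^5)$, with one output $f$ such that every network computing $f$ from constants and unnegated input variables has at least $(n/2q^2)^k$ sources.*

*Proof.* **The program.** Let $X=\{1,\dots,n\}\times\{1,\dots,\rho\}^{2t}$, so $|X|=n^3$. For $\alpha=(a,\gamma)$ and $\beta=(b,\eta)$ in $X$, define $\delta=\delta(\alpha,\beta)\in\mathbb F_2^{2t}$ by letting $\delta_u=1$ iff $\gamma_u>\eta_u$.

Choose $t$-dimensional subspaces $U_0,\dots,U_{k-1}$ of $\mathbb F_2^{2t}$ that meet pairwise only in $0$. Any $k$ of the $q+1$ lines through the origin of $\mathbb F_q^2$ will do. Put
$$\operatorname{sym}_j(\alpha,\beta)=\begin{cases}*&\text{if }a\le b,\\ i&\text{if }a>b\text{ and }\delta\in U_i\setminus\{0\},\text{ where }1\le i<j,\\ 0&\text{otherwise.}\end{cases}$$

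The input variables are $x_{j,\alpha}$, $y_{j,\alpha,i,e}$ and $z_e$, where $1\le j\le k$, $\alpha\in X$, $1\le i<j$ and $1\le e\le n$. For $1\le d\le n$, define
$$\theta_{j,d}=\bigvee_{\substack{\alpha=(a,\gamma)\in X\\ a\ge d}}\Big(x_{j,\alpha}\wedge\bigwedge_{1\le i<j}\ \bigvee_{e=1}^n\big(y_{j,\alpha,i,e}\wedge(m_i\ge e)\big)\Big).$$
The output is
$$f=\bigvee_{e=1}^n\big(z_e\wedge(m_k\ge e)\big).$$
The total size is $O(k^2n^5)$.

**Rows and columns.** A row is a tuple $(\alpha_1,\dots,\alpha_k)\in X^k$, with $\alpha_j=(a_j,\gamma_j)$. Its assignment makes exactly the variables $x_{j,\alpha_j}$, $y_{j,\alpha_j,i,a_i}$ and $z_{a_k}$ true. By induction $m_j\ge a_j$ for all $j$, so $f=1$.

A column is a tuple $(\beta_1,\dots,\beta_k)\in X^k$, with $\beta_j=(b_j,\eta_j)$. Its assignment makes exactly the following variables false:

- $x_{j,\alpha}$, when $\operatorname{sym}_j(\alpha,\beta_j)=0$;
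- $y_{j,\alpha,i,e}$, when $\operatorname{sym}_j(\alpha,\beta_j)=i$ and $e\le b_i$;
- $z_e$, when $e\le b_k$.

By induction $m_j\le b_j$. Indeed, consider a disjunct $\alpha=(a,\gamma)$ with $a>b_j$. If its symbol is $0$, then $x_{j,\alpha}$ is false. If its symbol is $i\ge1$, its $i$-th conjunct fails, because the variable is false for $e\le b_i$ and the test is false for $e>b_i$. It follows that $f=0$.

**The matrix.** Define $X\times X$ matrices over $\mathbb F_2$ by
$$G_*(\alpha,\beta)=\mathbf 1(a\le b)\,\mathbf 1(\delta=0),\qquad G_i(\alpha,\beta)=\mathbf 1(a>b)\,\mathbf 1(\delta\in U_i\setminus\{0\})$$
for $0\le i<k$. Define $M$ by
$$M(\vec\alpha,\vec\beta)=\sum_{s\in L_k}\ \prod_{j=1}^kG_{s_j}(\alpha_j,\beta_j).$$
The term for $s$ can be nonzero only if $s_j=\operatorname{sym}_j(\alpha_j,\beta_j)$ for every $j$.

The matrix $G_*$ is the matrix of the coordinatewise order on $X$. It is therefore unitriangular in a suitable ordering, and hence invertible. Moreover,
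$$(G_i+G_*)(\alpha,\beta)=\mathbf 1(\delta=0)+\mathbf 1(a>b)\,\mathbf 1(\delta\in U_i).$$
Fix $\beta$. The first summand depends only on $\gamma$. The indicator of $U_i$ is a polynomial of degree $t$ in $\delta$. So the second summand is a sum of functions, each depending only on $a$ and on $t$ coordinates of $\gamma$.

Let $W\subseteq\mathbb F_2^X$ be spanned by all functions of these two kinds. Then $W$ contains every column of every $G_i+G_*$, and
$$\dim W\le n^2+\binom{2t}{t}n^2\le q^2n^2.$$

**The rank of $M$.** Let $\pi$ be the quotient map from $\mathbb F_2^X$ to $\mathbb F_2^X/W$. Then $\pi G_i=\pi G_*$ for all $i$. Apply $\pi$ in each of the $k$ row coordinates of $M$. Since $|L_k|$ is odd, the result is the $k$-th Kronecker power of $\pi G_*$. Hence
$$\operatorname{rank}M\ge(n^3-q^2n^2)^k\ge(n^3/2)^k.$$

**The measure of a variable.** On the submatrix for $z_e$ we have $a_k=e\le b_k$, so the $k$-th symbol is $*$. On the submatrix for $y_{j,\alpha,i,e}$ the $j$-th symbol is $i$, while $a_i=e\le b_i$ makes the $i$-th symbol $*$. By Lemma 13(1), both submatrices are zero.

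On the submatrix for $x_{j,\alpha}$ we have $\alpha_j=\alpha$, and the $j$-th symbol is $0$. So there $M$ agrees with
$$G_0(\alpha,\beta_j)\sum_{s\in L_k,\ s_j=0}\ \prod_{h\ne j}G_{s_h}(\alpha_h,\beta_h).$$
For one $h\ne j$ after another, replace $G_{s_h}$ by $G_{s_h}+G_*$. Each replacement adds a sum whose terms do not depend on $s_h$, and this sum vanishes by Lemma 13(2). Afterwards each factor, as a function of $\alpha_h$, belongs to $W$. All columns of the submatrix therefore lie in the $(k-1)$-fold tensor power of $W$, and
$$\mu(x_{j,\alpha})\le(q^2n^2)^{k-1}.$$

By Lemma 12, the number of sources is at least $(n^3/2)^k/(q^2n^2)^{k-1}\ge(n/2q^2)^k$. ∎

*Proof of Theorem 11.* Take the program of Proposition 14, reading each variable $x$ as the input leaf $Ox$. Let $D$ be the code given by Lemma 9. Its size is at most $Ak^2n^5$, for an absolute constant $A$.

Choose $\rho$ to be the largest power of two for which $Ak^2n^5\le S$. Doubling $\rho$ multiplies $n$ by $q$, and $q<2k$. Hence, when $\kappa$ is large enough, such a $\rho$ exists and
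$$\frac n{2q^2}>\frac{(S/Ak^2)^{1/5}}{16k^3}\ge S^{1/6}.$$
In particular $n\ge2q^2$, as required.

For an assignment $\xi$ to the variables, let $C_\xi$ be the context with no facts and with the rules
$$\Rightarrow_O x\quad\text{if }\xi(x)=1,\qquad\qquad Ox\Rightarrow_O x\quad\text{if }\xi(x)=0.$$
Then $[Ox]=(\xi(x),0)$, while $[O\neg x]=[Px]=[P\neg x]=\bot$. So on these contexts every basic source is a constant or an unnegated variable. By Lemma 9(1), the designated literal of $D$ is derivable in $D+C_\xi$ exactly when $f(\xi)=1$.

Let $D'$ simulate $D$, with size $S'$ and $k'$ special rules. Lemma 7 gives a network for $f$ with $O(S'^{\,2k'+4})$ sources, and with $O(S')$ sources if $k'=0$. By Proposition 14, it has at least $S^{k/6}$ sources. Increasing $\kappa$ to absorb the constants, we obtain $S'^{\,2k'+4}\ge S^{k/7}$ in general, and $S'\ge S^{k/7}$ when $k'=0$. ∎

### 5.3. Factual contexts

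Call a context *factual* if it has no rules and its facts are input atoms. These contexts leave no input undecided. Sources may now be negated variables, so a different argument is needed. It rests on a limit to the number of cases that a network can single out.

**Lemma 15.** *Evaluate a network on a finite set $T$ of at least two contexts. Suppose that, for each $u\in T$, some wire is true on $u$ and on no other member of $T$. Then at least $|T|/2$ sources are non-constant on $T$.*

*Proof.* Say that a wire *carries* the subset of $T$ on which it is true. Call a gate *merging* if its inputs carry disjoint nonempty sets.

A merging gate has one fewer nonempty output than it has nonempty inputs. Every other gate has equally many. So the number of nonempty sources equals the number of nonempty sinks plus the number of merging gates. Similarly, no gate decreases the number of wires carrying $T$, so at least as many sinks as sources carry $T$. Subtracting gives
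$$\#\text{merging gates}+\#\text{non-constant sinks}\le\#\text{non-constant sources}.$$
It now suffices to show that every singleton $\{u\}$ is carried by a sink or by an input of a merging gate.

Suppose that this fails for $u$. Whenever a gate has an input carrying $\{u\}$, its other input is empty or contains $u$. Its outputs then carry the same two sets as its inputs. Thus no gate decreases the number of wires carrying $\{u\}$. Since no sink carries $\{u\}$, counting shows that no source carries it and no gate increases that number.

Consequently, every gate incident with a wire carrying $\{u\}$ merely permutes two nested sets. In context $u$, change all wires carrying $\{u\}$ from $1$ to $0$. The sources are unchanged, and all gate equations still hold. This contradicts the choice of the least solution. ∎

**Theorem 16.** *For all $k,n\ge2$ there is a $k$-chain code of size $S=O(kn^k)$ such that every ordinary code simulating it on factual contexts has size at least $n^{2k-1}/4$. For fixed $k$ this is $\Omega(S^{2-1/k})$, and for $n=2$ it is $\Omega(S^2/\log^2S)$.*

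*Proof.* Take $n^{k-1}$ blocks of input atoms. Block $b$ consists of the atoms $x_{b,j,d}$ with $1\le j\le k$ and $1\le d<n$. Define a program by $\theta_{j,d}=\bigvee_b x_{b,j,d}$.

For each $v\in\{0,\dots,n-1\}^k$, include an output formula saying that $(m_1,\dots,m_k)=v$. It is a conjunction of at most $2k$ tests and negated tests. The program has size $O(kn^k)$, and Lemma 9(2) turns it into a $k$-chain code.

Let $D'$ be an ordinary simulation, and take its network from Lemma 7(2). Fix a block $b$, and consider the $n^k$ contexts
$$F_{b,v}=\{x_{b,j,d}: 1\le j\le k,\ 1\le d\le v_j\}.$$
In $F_{b,v}$ the counters equal $v$. Hence each of these contexts is singled out by an output, and so by a wire.

By Lemma 15, at least $n^k/2$ sources are non-constant on these contexts. Such sources come only from occurrences of atoms of block $b$ in antecedents, two from each occurrence. So $D'$ has at least $n^k/4$ such occurrences. Summing over the blocks gives the bound. ∎

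## 6. Discussion: the scope of the bounds

The logic has three ways to express an ordering: $\otimes$, $\odot$ and the superiority relation. Theorem 10 bounds the cost of removing any combination of permission chains, priorities, repeated head literals and citations. Theorem 11 shows that permission chains alone attain this cost, up to a constant factor in the exponent. Thus, although $\odot$ is written like $\otimes$, it is in this sense as hard to remove as all those devices together. The best constant in the exponent lies between $1/7$ and $2$, and we have not determined it.

Definition 2 allows $+\partial_\Box l$ and $-\partial_\Box l$ to be represented by unrelated tagged literals. Theorem 10 uses this freedom. The lower bounds also hold for any stricter notion of simulation, such as one that keeps the names of conclusions.

Theorem 11 needs only one conclusion to be preserved, but it uses undecided inputs. Theorem 16 uses only facts, but it needs many conclusions to be preserved. A superpolynomial version of Theorem 16 would have consequences outside deontic logic. Derivability from facts is computed by polynomial-size circuits, and Lemma 8 turns any Boolean formula over the facts into an ordinary code of linear size. Such a version would therefore separate polynomial-size circuits from polynomial-size formulas.

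## 7. Summary and Related Work

We have shown that removing $k$ permission chains without introducing other special rules costs $S^{\Theta(k)}$ in the worst case, when $k$ is at most a fixed power of $S$ and all contexts are admitted. On factual contexts the cost can still be nearly quadratic.

The operators come from [9, 10]. Transformations and simulations of non-modal defeasible theories are studied in [1, 12], and our use of contexts follows Maher's idea of comparing theories under additions [12]. We know of no earlier size lower bound separating $\odot$ from $\otimes$.

The gate in Example 1 is the X-gate of Subramanian's account of stable matching [17]. The distinction between gates that can and cannot copy a value, and the relation between X-gates and comparator gates, are due to Mayr and Subramanian [13, 17]; see also [5]. Our networks are comparator circuits with feedback. The use of undecided inputs to force monotone behaviour is familiar from hazard-free circuits [11].

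The closest lower bounds are the following.

- Robere, Pitassi, Rossman and Cook [16] prove exponential bounds for acyclic monotone comparator circuits by the rank method. Their bounds do not have a number of counters as a parameter. Proposition 14 gives the right order of the exponent for each $k$, and allows feedback.
- De Rezende et al. [6] lift Nullstellensatz degree to rank with gadgets that include greater-than, and apply this to pebbling formulas. With one counter per vertex of a graph of bounded in-degree, that route gives an exponent of only $O(k/\log k)$, because of the upper bound on reversible pebbling [3, 7]. To reach $\Omega(k)$, we let each counter depend on all earlier ones and use a house-sitting design [2, 4]. The subspaces $U_i$ encode these dependencies while keeping the program polynomial in size.
- Gál and Robere [8] prove an $\Omega((N/\log N)^{3/2})$ bound for acyclic comparator circuits with $N$ variables, negated inputs and one output. Theorem 16 shares with their proof the division into blocks due to Nechiporuk [14]. It gives a larger bound and allows cycles, but concerns many outputs, so neither result implies the other.

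## A. Appendix

We use two standard facts about a finite monotone system $z=\Phi(z)$. Its least solution lies below every $z$ with $\Phi(z)\le z$. Also, naming a subformula by a new unknown, or replacing an unknown by its right-hand side, preserves the least solution.

**Proof of Lemma 6.** If the wire $w$ enters a gate, feed that input of the gate from a new source labelled $0$ instead. By monotonicity the new least solution lies below the old one. If $w=0$ in the new solution, that solution also satisfies the old equations, so $w=0$ in the old one. Hence the value of $w$ is unchanged. ∎

**Proof of Lemma 7.** A *state* $\sigma$ assigns signals to the positions of the special rules so that, along each rule, first components are non-increasing and second components are non-decreasing. By (E2), the actual signals form a state. A rule with $n$ positions admits $(n+1)^2\le S^2$ choices, so there are at most $S^{2k}$ states.

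Fix $\sigma$. The *frozen system* is obtained by replacing the equations for special positions with the constants given by $\sigma$. We build a network $N_\sigma$ that computes the signals of the ordinary positions in the least solution of this system.

Consider a modal literal over a non-input atom that occurs in an antecedent. All positions on that atom are special, so its signal is constant by (E3). Thus every antecedent element supplies two basic sources, and (E1) is implemented by two formulas for each ordinary rule.

Suppose that ordinary positions $o$ and $p$ hold complementary literals. They are then the only positions on their atom. Introduce one gate with inputs $[o]^+,[p]^-$, and another with inputs $[p]^+,[o]^-$. The four outputs are exactly the components of
$$[o]\wedge\neg[p]\qquad\text{and}\qquad[p]\wedge\neg[o].$$
If $o$ is an obligation position holding $c$, the first of these signals is $[Oc]$. The same applies to $p$.

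If an ordinary obligation position $o$ belongs to no such pair, all its attackers are special. Then $[Oc]$ is the conjunction of $[o]$ with a constant, which takes two gates.

In both cases $[o]\wedge[Oc]=[Oc]$. So (E2) reduces to $[o']=[Oc]\wedge v_c$, which takes a bounded number of gates and basic sources. Ordinary permission positions and defeaters have no successor. No wire has been used twice, so $N_\sigma$ is a network with $O(S)$ wires.

If $k=0$ there is only one state. Each $[\Box c]$ over a non-input atom is then $\bot$, or $[o]$, or $[o]\wedge\neg[p]$ for a pair as above. This proves Part 2.

For Part 1, let $g_{\sigma,\tau}$ be the value of the tagged literal $\tau$ in the least solution of the frozen system. For each frozen bit $u$, let $g_{\sigma,u}$ be the value, in that solution, of the original right-hand side for $u$. We claim that $\tau$ is derivable iff
$$\bigwedge_\sigma\Big(g_{\sigma,\tau}\vee\bigvee_{u:\ \sigma(u)=0}g_{\sigma,u}\Big).\tag{A}$$

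If the conjunct for $\sigma$ is false, the frozen least solution $z$ satisfies $\Phi(z)\le z$ for the original system $\Phi$, and makes $\tau$ false. So $\tau$ is not derivable. Conversely, suppose that $\tau$ is not derivable, and let $\sigma$ be the actual state. The actual solution solves the frozen system, and so lies above its least solution. By monotonicity, the conjunct for $\sigma$ is false. This proves the claim.

By (E1)–(E3), each $g$ in (A) is a negation-free formula of size $O(S^2)$ in basic sources and wires of $N_\sigma$. Supply each occurrence of a wire by a separate copy of $N_\sigma$, modified as in Lemma 6. There are $O(S^{2k+1})$ occurrences of functions $g$ in (A), so the resulting network has $O(S^{2k+4})$ wires. ∎

**Proof of Lemma 8.** Represent each wire by a fresh atom $w$. Exactly one position will hold $\neg w$, and we write $\langle w\rangle$ for its signal. There are no facts about fresh atoms, so every $v_c$ in (E2) is $\top$.

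The rule $a\Rightarrow_O\neg w$ gives $\langle w\rangle=[a]$. With an empty antecedent it gives $\langle w\rangle=\top$. The rule
$$\mathrm{NOT}(u;w):\qquad\Rightarrow_O u\otimes\neg w$$
gives $\langle w\rangle=\neg\langle u\rangle$. Together these rules produce every basic source as a first component.

For a gate with inputs $u,v$ and outputs $w_1,w_2$, take fresh atoms $u',g,w'$ and the rules
$$\mathrm{NOT}(u;u'),\qquad\Rightarrow_O u'\otimes g\otimes\neg w_1,\qquad\Rightarrow_O v\otimes\neg g\otimes\neg w',\qquad\mathrm{NOT}(w';w_2).$$
The positions holding $g$ and $\neg g$ have signals $\langle u\rangle$ and $\neg\langle v\rangle$. By (E2) and (E3),
$$\langle w_1\rangle=\langle u\rangle\wedge\langle v\rangle,\qquad\langle w'\rangle=\neg\langle v\rangle\wedge\neg\langle u\rangle,\qquad\langle w_2\rangle=\langle u\rangle\vee\langle v\rangle.$$

After substitution, the equations for the first components $\langle w\rangle^+$ are exactly those of the network. So they have the same least solution. Each wire enters at most one gate, so no literal is held twice and the code is ordinary. For a sink $w$, no position holds $w$, and hence $[O\neg w]=\langle w\rangle$. We designate $+\partial_O\neg w$. ∎

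**Proof of Lemma 9.** Implement input leaves and connectives by the rules of the preceding proof, using fresh atoms for every occurrence. Let $u_{j,d}$ be the atom at the root of $\theta_{j,d}$.

For counter $j$, introduce one permission chain with empty antecedent. For $d=1,\dots,n_j$ in turn, its head lists $u_{j,d}$, followed by one fresh literal $\neg w$ for each occurrence of the test $m_j\ge d$ in the program. For each such $w$, add $\mathrm{NOT}(w;w')$ and $\mathrm{NOT}(w';w'')$, and let $w''$ represent that occurrence of the test. The result is a $k$-chain code of linear size.

Suppose that the chain reaches a literal $\neg w$ with signal $x$. Its only attacker is the first position of $\mathrm{NOT}(w;w')$, whose signal is $\top$. So $[P\neg w]=\bot$, and the chain continues with signal $x$. Also $\langle w''\rangle=x$.

Suppose that the chain reaches $u_{j,d}$ with signal $x$, and let $y=\langle u_{j,d}\rangle$. Then $[Pu_{j,d}]=x\wedge\neg y$, and the chain continues with signal
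$$x\wedge(\neg x\vee y).\tag{B}$$

The chain starts with signal $\top$. Since list $j$ refers only to earlier counters, we can evaluate the signals by induction on $j$, and then along the chain.

In Case 1 no signal is $(1,1)$, since $\neg$ and $\wedge$ preserve this property. The first component of (B) is therefore $x^+\wedge y^+$. In a negation-free formula, first components are combined by the usual Boolean operations. In Case 2 every signal is $\top$ or $\bot$, all connectives act classically, and (B) equals $x\wedge y$.

In both cases, the signal representing $m_j\ge d$ has first component $1$ exactly when $\theta_{j,1},\dots,\theta_{j,d}$ are all true. So an output formula with root atom $w$ is true exactly when $+\partial_O\neg w$ is derivable. ∎
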